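# Locally Private Minimum Finding in Every Direction: The Convex Hull at the One-Dimensional Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ users holds a point in the unit ball of $\mathbb R^d$. An untrusted aggregator wants the minimum of the data in every direction, that is, the convex hull of the support. For one direction with an $\alpha$-fat tail, the optimal error under $\epsilon$-local differential privacy is known to be $n^{-1/2\alpha}$ up to logarithms, where $n=\epsilon^2N$. We prove that if all directions are $\alpha$-fat, the entire hull can be estimated at this same rate. Our mechanism has Hausdorff error $\tilde O(d^3(d/n)^{1/2\alpha})$, takes one bit from each user, and needs neither smoothness nor knowledge of $\alpha$. We also determine the value of each round of interaction. For $\alpha\ge(d-1)/2$, which covers every fat distribution with a bounded density, the minimax error with $r$ rounds is $\tilde\Theta(n^{-\theta_r})$, where
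$$\theta_r=\frac1{2\alpha}\Big(1-\Big(\frac{d-1}{2\alpha+d-1}\Big)^r\Big).$$
In this range, for $d\ge2$, the one-dimensional rate therefore takes $\Theta(\ln\ln n)$ rounds.

## 1 Introduction

Before data can be clipped, rescaled or binned, the analyst has to know where they lie. Fukuchi, Yu, Haishima and Sakuma [11] studied this problem for scalar data under local differential privacy (LDP). They showed that the minimum cannot be estimated in the worst case. They also showed that the optimal error is $\tilde\Theta(n^{-1/2\alpha})$ when the mass within $\delta$ of the minimum is at least of order $\delta^\alpha$.

For records with several attributes, the counterpart of the range is the convex hull. Knowing it amounts to knowing the minimum of every linear score, including scores chosen after the data have been collected. Without privacy, all these minima can be estimated at essentially the rate of one of them [7].

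Under LDP it is unclear that this should remain true. Running a scalar mechanism along a net of directions divides the users among polynomially many problems. A fine histogram accumulates noise from polynomially many cells in each direction. Both approaches put $d$ into the exponent. We show that this loss can be avoided, and we determine how much interaction it takes. Throughout, $\epsilon\in(0,1]$ and $n=\epsilon^2N\ge3$.

Our results are as follows.

**Hardness with a single fat direction.** We use the following directional form of the condition of [11]. Write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^d$.

> **Definition 1 (fatness).** Let $P$ be a distribution on $\mathbb B$, let $K$ be the convex hull of its support, and let $m(u)=\min_{x\in K}\langle u,x\rangle$. For $\alpha>0$ and $C\in(0,1]$, $P$ is *$(\alpha,C)$-fat in direction $u\in\mathbb S$* if
> $$P\{x:\langle u,x\rangle\le m(u)+\delta\}\ge C\delta^\alpha\qquad\text{for all }0<\delta\le1.$$
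> The set on the left is the *cap* of depth $\delta$. We call $P$ *$(\alpha,C)$-fat* if this holds in every direction.

If the direction of interest is revealed only afterwards, fatness in that direction alone does not give the scalar rate (Theorem 1).

**An adaptive mechanism with a dimension-free exponent.** For fat distributions, we estimate all minima simultaneously with error $\tilde O(d^3(d/n)^{1/2\alpha})$, without knowing $\alpha$ or $C$ (Corollary 1). The main tool is a geometric lemma. Every cap contains a slightly tilted cap that is almost as deep and fits inside one ellipsoid of a family known to the aggregator.

**The rate for every number of rounds.** For $\alpha\ge(d-1)/2$, the optimal exponent with $r$ rounds is $\theta_r$ (Corollary 3). The lower bound allows every user to speak in every round. For example, when $d=2$ and $\alpha=3/2$, the exponents are $1/4,\ 5/16,\ 21/64,\dots$, with limit $1/3$.

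Complete proofs are in the appendices.

## 2 Preliminaries

An *$r$-round mechanism* has public coins. In each round, every user sends a finite, possibly empty, string. Given the data, the coins and the earlier messages, the messages of a round are independent, and the law of user $i$'s message depends on the data only through that user's point. The *transcript* consists of the coins and all messages.

> **Definition 2 (fully interactive LDP; see [10, 13]).** A mechanism is $\epsilon$-LDP if, for every value of the coins, changing one user's point changes the probability of any sequence of messages by a factor of at most $e^\epsilon$.

Randomized response [21] reports a sign correctly with probability $e^\epsilon/(1+e^\epsilon)$ and flips it otherwise.

**Barriers.** For a convex body $Q\subset\mathbb R^d$, let $b(x)=\ln\operatorname{vol}((Q-x)^\circ)$ be its universal barrier, where $\circ$ denotes the polar. Lee and Yue [15] proved that $b$ is a self-concordant barrier with parameter $d$. For $x\in\operatorname{int}Q$, define the local norm and the *Dikin ellipsoid* by
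$$\|v\|_x=\langle v,\nabla^2b(x)v\rangle^{1/2},\qquad E(x,s)=\{w:\|w-x\|_x\le s\}.$$
We use five standard facts [17, Sections 4.1–4.2], valid for $x,y\in\operatorname{int}Q$.

- **(B1)** $E(x,1)\subset Q$.
- **(B2)** If $\|y-x\|_x\le\eta<1$, then $(1-\eta)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-\eta)$ for all $v$.
- **(B3)** $b(y)\ge b(x)+\langle\nabla b(x),y-x\rangle+\omega(\|y-x\|_x)$, where $\omega(s)=s-\ln(1+s)$.
- **(B4)** $\langle\nabla b(x),y-x\rangle\le d$.
- **(B5)** If $\langle\nabla b(x),y-x\rangle\ge0$, then $\|y-x\|_x\le d+2\sqrt d\le3d$.

**Notations.** The Euclidean norm is $|\cdot|$. We write $\mu f=\int f\,d\mu$, and $[y]$ is the unit mass at $y$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(dn)$ and constants depending on $\alpha$ and $C$. Where $d$ does not appear as an explicit factor, they also hide constants depending on $d$. The constants $c,c'$ may change from line to line.

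## 3 Problem Setup

The users hold i.i.d. points $X_1,\dots,X_N\sim P$. From the transcript, the aggregator computes a function $\tilde m$ on $\mathbb S$. Its error is
$$\mathrm{Err}=\mathbb E\sup_{u\in\mathbb S}|\tilde m(u)-m(u)|.$$
Let $\mathcal R_r$ be the infimum, over $r$-round $\epsilon$-LDP mechanisms, of the worst error over $(\alpha,C)$-fat distributions.

The Hausdorff distance between compact convex sets equals the uniform distance between their minimum functions. Choosing the convex subset of $\mathbb B$ whose minimum function is closest to $\tilde m$ therefore estimates $K$ with expected Hausdorff error at most $2\,\mathrm{Err}$. Our upper bounds thus also apply to the diameter, the width and the circumradius.

## 4 Algorithm

Binary search maintains an interval around the minimum. We maintain a convex body $Q$ slightly larger than $K$, and use its Dikin ellipsoids as cells. These ellipsoids are thin across the boundary of $Q$ and long wherever the boundary is flat. As $Q$ improves, they fit the caps of $K$ better.

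One round aims to improve the accuracy from $a$ to $a'\le a$. Put
$$s=\frac{a'}{20a},\qquad \zeta=\frac{a'}{1800d^2}.$$

**Random signs.** Draw $Y_1,Y_2,\dots$ uniformly from $5\mathbb B$ and uniform signs $\sigma_0,\sigma_1,\dots$, all independently. Our bodies will satisfy $Q\subset5\mathbb B$. For $x\in\operatorname{int}Q$, let $\xi(x)=\sigma_j$, where $j$ is the first index with $Y_j\in E(x,s)$. For other $x$, let $\xi(x)=\sigma_0$. Define $\phi(x,y)=\mathbb E[\xi(x)\xi(y)]$. For interior points,
$$\phi(x,y)=\frac{\operatorname{vol}(E(x,s)\cap E(y,s))}{\operatorname{vol}(E(x,s)\cup E(y,s))},$$
and $\phi(x,y)=0$ if exactly one of the points is interior. User $i$ receives an independent copy $\xi_i$ from the public coins.

**Tests.** A test is a finite set $S\subset\operatorname{int}Q$. Fix $\zeta$-nets $\mathcal Y$ of $\mathbb B$ and $\mathcal U$ of $\mathbb S$, each of size at most $(3/\zeta)^d$. For $y\in\mathcal Y\cap\operatorname{int}Q$ and $v\in\mathcal U$, we use two tests:

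- the *point test* $\{y\}$;
- the *slab test*, a maximal subset of
$$T(y,v)=\{w\in E(y,1/2):|\langle v,w-y\rangle|\le a'/4\}$$
whose points are more than $s/(20d)$ apart in $\|\cdot\|_y$.

For a test $S$, let
$$V(S)=\sum_{w,w'\in S}\phi(w,w'),\qquad W(S)=\bigcup_{w\in S}E(w,3s).$$
Accepting $S$ will certify that $W(S)$ meets the support of $P$.

> **Algorithm 1: Locally private minimum finding in every direction**
>
> **Input:** number of rounds $r$, depth $L\ge1$, ratio $\rho\in[0,1)$, failure probability $p$, and $r$ disjoint groups of $M$ users.
>
> Set $\tilde m\equiv1$, $a_0=2$, $a_t=2^{1-L(1-\rho^t)}$, $h=\ln(4r/p)+2d\ln(2700\,d^22^L)$ and $\tau=h/(\epsilon^2M)$.
>
> For $t=1,\dots,r$, with $a=a_{t-1}$ and $a'=a_t$:
>
> 1. Publish $Q=\{x\in5\mathbb B:\langle u,x\rangle\ge\tilde m(u)-2a\text{ for all }u\in\mathbb S\}$. Skip the round if $Q$ has empty interior.
> 2. Each user $i$ of group $t$ sends $z_i$, the randomized response to $\xi_i(X_i)$.
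> 3. For every test $S$, compute
> $$\Phi(S)=\frac1M\,\frac{e^\epsilon+1}{e^\epsilon-1}\sum_i z_i\sum_{w\in S}\xi_i(w).$$
> 4. Accept $S$ if $\Phi(S)>\gamma(S):=5\big(\sqrt{V(S)\tau}+|S|\tau\big)$.
> 5. For every accepted $S$ and every $u\in\mathbb S$, replace $\tilde m(u)$ by $\min\{\tilde m(u),\max_{x\in W(S)}\langle u,x\rangle\}$.
>
> **Return** $\tilde m$.

## 5 Analyses

**Hardness with a single fat direction.** For $\alpha=1/2$ and a direction announced in advance, error $\tilde O(n^{-1})$ is attainable [11]. This fails if the direction is announced afterwards.

> **Theorem 1.** Let $d\ge5$. For every $\epsilon$-LDP mechanism, with any number of rounds, there are $P$ and $u$ such that $P$ is $(\frac12,\frac12)$-fat in direction $u$ and $\mathbb E|\tilde m(u)-m(u)|\ge cn^{-2/3}$. Here $c>0$ is an absolute constant.

Thus the accuracy of Algorithm 1 in one direction has to rely on fatness in other directions.

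**Adaptive upper bounds and privacy.**

> **Theorem 2.** Algorithm 1 is $\epsilon$-LDP. There are an absolute constant $c_0$ and constants $G_d$, depending only on $d$, with the following property. For every $P$, with probability at least $1-p$, both statements below hold.
>
> (i) $\tilde m\ge m$ on $\mathbb S$.
>
> (ii) Let $(\kappa,G)$ be either $(4\alpha,1600)$ or $(d-1,G_d)$. If $P$ is $(\alpha,C)$-fat and
> $$\rho\ge\frac{\kappa}{2\alpha+\kappa},\qquad 2^{-L}\ge c_0d^3L\Big(\frac{G\tau}{C^2}\Big)^{1/2\alpha},\tag{1}$$
> then $\tilde m\le m+2^{1-L(1-\rho^r)}$ on $\mathbb S$.

Statement (i) holds even for badly chosen parameters. We can therefore run several copies in parallel, on equal disjoint sets of users, and return the pointwise minimum of their outputs. Let
$$L_0=\lceil\ln^2n\rceil,\qquad r_0=\lceil\log_{3/2}L_0\rceil,\qquad p=2^{-L_0}/L_0.$$
Neither of the next two mechanisms depends on $\alpha$ or $C$.

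> **Corollary 1.** Run one copy for each $L\in\{1,\dots,L_0\}$, with $\rho=2/3$ and $r_0=O(\ln\ln n)$ rounds. For all $d,\alpha,C$ and every $(\alpha,C)$-fat $P$,
> $$\mathrm{Err}\le c\,d^3\ln^2(n)\Big(\frac{c\,d\ln^5(dn)}{C^2n}\Big)^{1/2\alpha}+c\,2^{-\ln^2n},$$
> where $c$ is an absolute constant.

For a prescribed number of rounds, define
$$\theta_r(\kappa)=\frac1{2\alpha}\Big(1-\Big(\frac\kappa{2\alpha+\kappa}\Big)^r\Big).$$

> **Corollary 2.** Given $r$, run one copy for each $L\in\{1,\dots,L_0\}$ and each $\rho\in\{2j/(3L_0):j=0,\dots,L_0\}$, with $\min\{r,r_0\}$ rounds. Uniformly over $r$ and over $(\alpha,C)$-fat $P$,
> $$\mathrm{Err}=\tilde O\big(n^{-\theta_r(\kappa)}\big),\qquad\kappa=\min\{d-1,4\alpha\}.$$

**Lower bound for every number of rounds.**

> **Theorem 3.** There is $c=c(d,\alpha)>0$ such that $\mathcal R_r\ge cn^{-1/2\alpha}$ for all $r$. If $d\ge2$ and $\alpha\ge(d-1)/2$, then also
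> $$\mathcal R_r\ge c\,r^{-5}\,n^{-\theta_r(d-1)}.$$

The hard distribution has a stack of increasingly thin bumps, each resting on a randomly tilted face of the previous one. A bump cannot be detected until the face beneath it has been located. Each round therefore uncovers at most one more bump.

> **Corollary 3.** Let $d\ge2$ and $\alpha\ge(d-1)/2$. Then, uniformly in $r$,
> $$\mathcal R_r=\tilde\Theta\big(n^{-\theta_r(d-1)}\big).$$
> Let $r^*=\ln\ln n/\ln\big(1+\frac{2\alpha}{d-1}\big)$. Error $\tilde O(n^{-1/2\alpha})$ is attainable in $\lceil r^*\rceil$ rounds. For any fixed $\eta>0$, it is not attainable in $(1-\eta)r^*$ rounds.

In particular, the non-interactive rate is $\tilde\Theta(n^{-1/(2\alpha+d-1)})$.

Fatness is preserved by embedding into a higher dimension. For $1/2\le\alpha<(d-1)/2$, the second bound of Theorem 3 therefore holds with $\lfloor2\alpha\rfloor$ in place of $d-1$. Hence $\Theta(\ln\ln n)$ rounds are necessary and sufficient for the scalar rate whenever $d\ge2$ and $\alpha\ge1/2$.

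## 6 Related Work

The closest work is [11], which treats $d=1$ and identifies fatness as the relevant condition under LDP. Other one-dimensional results include the rate for the endpoint of a uniform distribution [19] and the optimal sample complexity of sequentially interactive quantile estimation [1].

Without privacy, Brunel [7] introduced essentially the cap condition of Definition 1 and bounded the Hausdorff error of the sample hull by $O((\ln N/N)^{1/\alpha})$. With a trusted curator, there are algorithms for finding a point in the hull [14] and for approximating Tukey regions [12]. To our knowledge, no rates for the hull under LDP were known when $d\ge2$.

Interaction is known to help under LDP, for example for quadratic functionals [8] and for learning halfspaces [9]. Geometric schedules of exponents, leading to $\ln\ln n$ stages, appear in batched bandits [18].

Our proofs borrow several ideas.

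- Comparing caps with symmetric regions underlies economic cap coverings [4]. Abdelkader and Mount [2] use ellipsoids defined relative to an enlarged body.
- Perturbing a linear functional to obtain an exposed point goes back to Straszewicz [20]. Lemma 1 is a quantitative version in which a barrier is the perturbation.
- The random signs combine min-hashing [6], ball carving [3] and one-bit frequency estimation [5].
- Lemma 5 is a version of known bounds for fully interactive testing [10, 13].
- Lemma 6 is a form of the $L^2$ smoothing estimate for the Radon transform [16].

## 7 Conclusion

Under fatness in every direction, the convex hull can be estimated under LDP at the rate of a single minimum, up to a factor polynomial in $d$ and $\ln n$. For $\alpha\ge(d-1)/2$, we have also found the optimal exponent for every number of rounds.

Three questions remain. The logarithmic factors and the power of $d$ are not optimized. For $\alpha<(d-1)/2$ and fixed $r$, our upper and lower exponents differ. Finally, the guarantees are statistical: Algorithm 1 evaluates the universal barrier and enumerates a number of tests that is exponential in $d$.

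## Appendix A. Examples of Fat Distributions

If the inequality in Definition 1 holds only for $\delta\le\delta_0\le1$, it holds for all $\delta\le1$ with constant $C\delta_0^\alpha$. The following examples are from [7, Section 3.3]. Here "smooth" means that a ball of fixed radius rolls freely inside the body.

| Support on which the density is bounded below | $\alpha$ |
|---|---|
| The boundary of a smooth convex body | $(d-1)/2$ |
| A smooth convex body | $(d+1)/2$ |
| An arbitrary convex body | $d$ |

Every fat distribution with a bounded Lebesgue density has $\alpha\ge(d+1)/2$. Indeed, let $x$ be a point of $K$ farthest from the origin. Since $K\subset|x|\mathbb B$, the cap of depth $\delta$ in direction $-x/|x|$ meets $K$ in volume $O(\delta^{(d+1)/2})$.

## Appendix B. Analyses of Algorithm 1

### B.1 Utility Analysis

Theorem 2 rests on four lemmas. The first finds a heavy ellipsoid in every cap.

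> **Lemma 1.** Let $P$ be $(\alpha,C)$-fat, let $0<\delta\le a\le2$, and suppose $K+a\mathbb B\subset Q$. Put $D=d\ln(8/a)$. For every $u\in\mathbb S$ and $R\in(0,1]$, there are a set $A\subset K$ and a point $x^*\in A$ with
> $$A\subset E(x^*,R)\cap\{x:\langle u,x\rangle\le m(u)+\delta\},\qquad P(A)\ge C\Big(\frac{\delta R^2}{12D}\Big)^\alpha.$$

The second shows that the random signs detect proximity in the local norm.

> **Lemma 2.** Let $y\in\operatorname{int}Q$ and $s\le1/20$. If $\phi(x,y)>0$, then $\|x-y\|_y\le3s$. If $\|x-y\|_y\le s/(10d)$, then $\phi(x,y)\ge1/2$.

The third controls the noise. Write $\bar\Phi(S)=\sum_{w\in S}\int\phi(x,w)\,P(dx)$.

> **Lemma 3.** With probability at least $1-p$, every test in every round satisfies $|\Phi(S)-\bar\Phi(S)|\le\gamma(S)$. On this event, $\tilde m\ge m$ throughout the algorithm.

The fourth gives the progress made in one round.

> **Lemma 4.** Let $P$ be $(\alpha,C)$-fat and let $(\kappa,G)$ be as in Theorem 2. Suppose the event of Lemma 3 holds and $\tilde m\le m+a_{t-1}$ before round $t$. If
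> $$a_t^{2\alpha}(a_t/a_{t-1})^\kappa>(c_0d^3L)^{2\alpha}\,G\tau/C^2,\tag{2}$$
> then $\tilde m\le m+a_t$ after round $t$.

### B.2 Privacy Analysis

User $i$ sends a single message. Given the coins and the earlier messages, it is the randomized response to a fixed sign-valued function of $X_i$. Changing $X_i$ changes only this factor in the probability of the messages, and by at most $e^\epsilon$. Hence Algorithm 1 is $\epsilon$-LDP for every dataset and all parameters. The same holds for parallel copies on disjoint users.

## Appendix C. Proofs

### C.1 Proof for Hardness

We begin with two tools that are also used in Section C.3.

Fix the coins and a sequence of messages through round $t$ that has positive probability. Its probability on data $x_1,\dots,x_N$ is $\prod_iq_{i,t}(x_i)$, where $q_{i,t}$ is the product of the conditional probabilities of user $i$'s messages. Definition 2 also holds for prefixes, by summing over later messages. Hence
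$$q_{i,t}(x)=q_{i,t}(0)\,(1+f_{i,t}(x)),\qquad e^{-\epsilon}\le1+f_{i,t}\le e^\epsilon,\qquad|f_{i,t}|\le2\epsilon.\tag{3}$$
Set $f_{i,0}=0$. Let $\Pi_P$ be the law of the transcript for i.i.d. data from $P$.

> **Lemma 5.** For an absolute constant $c$,
> $$\mathrm{KL}(\Pi_P\|\Pi_{P'})\le c\sum_i\mathbb E_{\Pi_P}\big[((P'-P)f_{i,r})^2\big].$$

*Proof.* The likelihood ratio $d\Pi_{P'}/d\Pi_P$ is $\prod_i(1+e_i)$, where $e_i=(P'-P)f_{i,r}/(1+Pf_{i,r})$. The factor $1+e_i$ is the likelihood ratio when only user $i$ is switched to $P'$, so $\mathbb E_{\Pi_P}e_i=0$. It lies in $[e^{-2},e^2]$, where $-\ln(1+e_i)\le-e_i+ce_i^2$. Take expectations and sum. ∎

A *random plane* over $\mathbb R^k$ is a function $A(w)=\eta+\langle\psi,w\rangle$, with $\eta$ uniform on $[1,2]$ and $\psi$ independent and uniform on $[-\frac1{10k},\frac1{10k}]^k$. On $[-1,1]^k$ we have $|A-\eta|\le0.1$.

> **Lemma 6.** Let $(\mu_w)_{|w|\le1}$ be a measurable family of signed measures on $[-J,J]$. Suppose each has total variation at most $J$ and annihilates all polynomials of degree at most $k$. For a random plane $A$, a Borel function $|f|\le1$ and $s\in(0,1]$,
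> $$\mathbb E\Big(\int_{|w|\le1}\int f(w,A(w)-sy)\,\mu_w(dy)\,dw\Big)^2\le c(k,J)\,s^k.$$

*Proof.* We may set $f=0$ outside $\{|w|\le1,\ |y|\le J+3\}$, so that $\|f\|_2\le c$. Let $F(\eta,\psi)$ be the double integral, now defined for all $(\eta,\psi)\in\mathbb R\times\mathbb R^k$. Its Fourier transform in $\eta$ is
$$\hat F(\lambda,\psi)=\int_{|w|\le1}e^{i\lambda\langle\psi,w\rangle}\,\hat f(w,\lambda)\,\hat\mu_w(s\lambda)\,dw,$$
where $\hat f$ is the transform in the last coordinate.

The vanishing moments give $|\hat\mu_w(\lambda)|\le J\min\{1,|J\lambda|^{k+1}\}$, so $|\hat\mu_w(s\lambda)|^2\le c|s\lambda|^k$. For $\lambda\neq0$, Plancherel's theorem in $\psi$ gives
$$\int|\hat F(\lambda,\psi)|^2d\psi=\Big(\frac{2\pi}{|\lambda|}\Big)^k\int|\hat f(w,\lambda)|^2|\hat\mu_w(s\lambda)|^2dw\le cs^k\int|\hat f(w,\lambda)|^2dw.$$
Integrating over $\lambda$ yields $\|F\|_2^2\le cs^k$. The claim follows because $(\eta,\psi)$ has a bounded density. ∎

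**Proof of Theorem 1.** It suffices to treat $d=5$. Let $U$ be uniform on $[-1,1]\times[0,3]$, let $A$ be a random plane over $\mathbb R$, and let $s\le1/2$. Obtain $U_A$ from $U$ by moving each point with $|y-A(w)|<s$ vertically to the nearer of the lines $y=A(w)\pm s$. Then
$$(U_A-U)f=\frac s6\int_{-1}^1\int f(w,A(w)-sy)\,\mu(dy)\,dw,\qquad\mu=[-1]+[1]-\mathrm{Leb}|_{[-1,1]}.$$
The measure $\mu$ annihilates affine functions.

Map both distributions into $\mathbb B$ by $\Psi(w,y)=(w,y,w^2,wy,y^2)/11$. Under $U$, the transcript is independent of $A$. Lemmas 5 and 6 therefore give $\mathbb E_A\mathrm{KL}(\Pi_U\|\Pi_{U_A})\le cns^3$. With $s=c'n^{-1/3}$, we can fix an $A$ for which the two transcript laws have total variation distance at most $1/2$.

Expanding the square gives
$$(y-A(w))^2=\beta\langle u,\Psi(w,y)\rangle+\eta^2$$
for a unit vector $u$ and some $\beta\in[11,47]$. The minimum of this function is $0$ under $U$ and $s^2$ under $U_A$. Under either law, the cap of depth $\delta\le1$ in direction $u$ has mass at least $U\{|y-A(w)|\le0.9\sqrt\delta\}=0.6\sqrt\delta$.

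So both laws are $(\frac12,\frac12)$-fat in direction $u$, and their values of $m(u)$ differ by at least $s^2/47$. Le Cam's two-point inequality completes the proof. ∎

### C.2 Proof for Upper Bounds

If $x+a\mathbb B\subset Q$, then (B4) and (B5), applied to the points of this ball, give
$$|\nabla b(x)|\le d/a,\qquad\|v\|_x\le3d|v|/a\quad\text{for all }v.\tag{4}$$
For the second bound, choose the sign of $v$ so that $\langle\nabla b(x),v\rangle\ge0$.

**Proof of Lemma 1.** We first show that $b$ varies by at most $D$ on $K$. For distinct $x,y\in K$, let $e=(y-x)/|y-x|$ and $y'=y+ae\in Q$. By (B4), $\langle\nabla b(w),e\rangle\le d/|y'-w|$ on the segment from $x$ to $y$. Integrating,
$$b(y)-b(x)\le d\ln(1+2/a)\le D.$$
Note also that $D\ge d$.

Put $\lambda=\delta/(2D)$. Let $x^*$ minimize $\langle u,x\rangle-\lambda b(x)$ over $K$, and set $v=u-\lambda\nabla b(x^*)$. By (4), $1/2\le|v|\le3/2$. For $x\in K$, minimality gives $\langle u,x-x^*\rangle\ge\lambda(b(x)-b(x^*))$. Combining this with (B3),
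$$\langle v,x-x^*\rangle\ge\lambda\,\omega(\|x-x^*\|_{x^*}).\tag{5}$$
In particular, $x^*$ minimizes $\langle v,\cdot\rangle$ over $K$. Define
$$A=\{x\in K:\langle v,x-x^*\rangle\le\lambda R^2/4\}.$$
This is the part of $K$ in a cap with direction $v/|v|$ and depth at least $\lambda R^2/6=\delta R^2/(12D)$. Fatness in that direction gives the bound on $P(A)$.

The function $\omega$ is strictly increasing, and $\omega(R)\ge R^2/4$ for $R\le1$. Hence (5) gives $A\subset E(x^*,R)$.

Finally, let $x_u\in K$ attain $m(u)$. For $x\in A$, convexity of $b$ and the choice of $x^*$ give
$$\begin{aligned}\langle u,x\rangle&\le\langle u,x^*\rangle+\lambda\big(b(x)-b(x^*)\big)+\lambda/4\\&\le m(u)+\lambda\big(b(x)-b(x_u)\big)+\lambda/4\\&\le m(u)+\lambda(D+1/4)\le m(u)+\delta.\qquad∎\end{aligned}$$

**Proof of Lemma 2.** If $\phi(x,y)>0$, there is $w\in E(x,s)\cap E(y,s)$. Two applications of (B2) give $\|x-w\|_y\le s/(1-s)^2\le2s$. So $\|x-y\|_y\le3s$.

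Now let $\eta=1/(10d)$ and $\|x-y\|_y\le\eta s$. By (B2) and the triangle inequality,
$$E(y,(1-2\eta)s)\subset E(x,s)\subset E(y,(1+3\eta)s).$$
The same inclusions hold with $E(y,s)$ in the middle. Thus
$$\phi(x,y)\ge\Big(\frac{1-2\eta}{1+3\eta}\Big)^d\ge(1-5\eta)^d\ge\frac12.\qquad∎$$

**Proof of Lemma 3.** Condition on the earlier rounds, which determine $Q$ and the tests. Then $\Phi(S)$ is an average of $M$ independent terms with mean $\bar\Phi(S)$. Since $(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$, each term has absolute value at most $3|S|/\epsilon$ and second moment at most $9V(S)/\epsilon^2$. By Bernstein's inequality, with probability at least $1-2e^{-h}$,
$$|\Phi(S)-\bar\Phi(S)|\le\sqrt{18V(S)\tau}+4|S|\tau\le\gamma(S).$$
Each round has at most $2(3/\zeta)^{2d}\le2(2700\,d^22^L)^{2d}$ tests. A union bound gives the first claim.

On this event, every accepted test has $\bar\Phi(S)>0$. By Lemma 2, $P(W(S))>0$. Hence $\max_{x\in W(S)}\langle u,x\rangle\ge m(u)$ for all $u$, and the updates preserve the initial inequality $\tilde m\ge m$. ∎

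**Proof of Lemma 4.** Write $a=a_{t-1}$, $a'=a_t$ and $\delta=a'/8$. From $m\le\tilde m\le m+a$ we get
$$K+a\mathbb B\subset Q,\qquad\min_{x\in Q}\langle u,x\rangle\ge m(u)-2a\quad\text{for all }u\in\mathbb S.\tag{6}$$

Fix $u\in\mathbb S$. For the pair $(4\alpha,1600)$ we use a point test and $R=s/(30d)$. For the pair $(d-1,G_d)$ we use a slab test and $R=1/6$. Take $A$ and $x^*$ from Lemma 1. Choose $y\in\mathcal Y$ and $v\in\mathcal U$ within $\zeta$ of $x^*$ and $u$, respectively, and let $S$ be the corresponding test.

*The signal is large.* By (4), $\|y-x^*\|_{x^*}\le3d\zeta/a=s/(30d)\le R$. So $y\in\operatorname{int}Q$, and by (B2) every $x\in A$ satisfies
$$\|x-y\|_y\le\frac{2R}{1-R}\le3R.$$
For the point test, $3R=s/(10d)$, so $\phi(x,y)\ge1/2$ on $A$ by Lemma 2.

For the slab test, $3R=1/2$, and $|\langle v,x-y\rangle|\le\delta+3\zeta\le a'/4$ for $x\in A$. Thus $A\subset T(y,v)$. By maximality of $S$, each $x\in A$ has some $w\in S$ with $\|x-w\|_y\le s/(20d)$. Then $\|x-w\|_w\le s/(10d)$ by (B2), so $\phi(x,w)\ge1/2$.

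In both cases, $\bar\Phi(S)\ge P(A)/2$.

*The noise is small.* The point test has $V(S)=1$. For the slab test, note that $y+(a/2)\mathbb B\subset Q$, so $\|v\|_y\le6d/a$ by (4). In the norm $\|\cdot\|_y$, the set $T(y,v)$ therefore lies in a ball of radius $1/2$ and within distance $30ds$ of the hyperplane $y+v^\perp$. Comparing volumes gives $|S|\le c_ds^{-(d-1)}$.

By Lemma 2 and (B2), points $w,w'\in S$ with $\phi(w,w')>0$ satisfy $\|w-w'\|_y\le6s$. By separation, the number of such $w'$ for each $w$ is bounded in terms of $d$. Thus in both cases, for a suitable $G_d$,
$$1600\,V(S)\le G\,(a/a')^{\kappa'},\tag{7}$$
where $\kappa'=0$ for the point test and $\kappa'=d-1$ for the slab test.

*The test is accepted.* Since $a\ge2^{1-L}$, we have $D\le3dL$. For an absolute constant $c_0$, Lemma 1 gives
$$P(A)\ge C\Big(\frac{a'(a'/a)^2}{c_0d^3L}\Big)^\alpha\ \text{ for the point test},\qquad P(A)\ge C\Big(\frac{a'}{c_0d^3L}\Big)^\alpha\ \text{ for the slab test}.$$
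Together with (2) and (7), this yields $P(A)^2>1600V(S)\tau$. In particular $V(S)\tau<1$. Since $|S|\le V(S)$, we obtain $\gamma(S)\le10\sqrt{V(S)\tau}<P(A)/4$. Therefore $\Phi(S)\ge P(A)/2-\gamma(S)>\gamma(S)$.

*The update is accurate.* In both cases $S\subset T(y,v)$. For $w\in S$ we have $|w-y|\le6$, so
$$\langle u,w\rangle\le\langle u,y\rangle+a'/4+6\zeta\le m(u)+\delta+a'/4+7\zeta\le m(u)+a'/2.$$
If $x\in E(w,3s)$, then $w-(x-w)/(3s)\in Q$ by (B1). By (6),
$$\langle u,x-w\rangle\le3s\,(a'/2+2a)\le3a'/8.$$
Hence $\max_{x\in W(S)}\langle u,x\rangle\le m(u)+a'$. Since $u$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 2.** Privacy was proved in Section B.2, and (i) is Lemma 3. For (ii), initially $\tilde m=1\le m+a_0$. The first condition in (1) says that $\kappa(1-\rho)\le2\alpha\rho$. Hence
$$a_t^{2\alpha}(a_t/a_{t-1})^\kappa=2^{2\alpha(1-L)}\,2^{L\rho^{t-1}(2\alpha\rho-\kappa(1-\rho))}>2^{-2\alpha L}.$$
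The second condition in (1) now implies (2) for every $t$. Apply Lemma 4 inductively. ∎

**Proof of Corollary 1.** We always have $-5\le\tilde m\le1$, so the error is at most $6$. If there are too few users to form nonempty groups, return $\tilde m\equiv1$; the claimed bound is then trivial.

Otherwise, every copy has $\tau\le\tau^*:=c\,d\ln^5(dn)/n$. Put
$$\Gamma=c_0d^3L_0\,(1600\,\tau^*/C^2)^{1/2\alpha}.$$
If $\Gamma>1/2$, the error is at most $12\Gamma$. If not, take the largest $L\le L_0$ with $2^{-L}\ge\Gamma$. This copy satisfies (1) with $\kappa=4\alpha$, and $2^{-L}\le2\Gamma+2^{-L_0}$. Also $L(2/3)^{r_0}\le1$.

With probability at least $1-2^{-L_0}$, all copies return functions that are at least $m$, and the chosen copy returns one that is at most $m+2^{2-L}$. Thus $\mathrm{Err}\le12\Gamma+10\cdot2^{-L_0}$. ∎

**Proof of Corollary 2.** Let $\rho_*=\kappa/(2\alpha+\kappa)\le2/3$ and $r'=\min\{r,r_0\}$. Take the smallest grid value $\rho\ge\rho_*$. Choose $L$ as in the preceding proof, using the constant $G$ that belongs to $\kappa$ and the new value $\tau^*=\tilde O(1/n)$. Then (1) holds and $2^{-L}=\tilde O(n^{-1/2\alpha})$.

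If $r\le r_0$, then $L(\rho^r-\rho_*^r)\le r(2/3)^{r-1}\le2$. If $r>r_0$, then $L\rho^{r'}\le1$. In either case the error is at most $8\,(2^{-L})^{1-\rho_*^r}$, except with probability $(L_0+1)2^{-L_0}$. This probability decays faster than any power of $n$. ∎

### C.3 Proof for Lower Bound

**Proof of Theorem 3.** All constants depend only on $d$ and $\alpha$. Our hard distributions will be $(\alpha,1)$-fat, hence $(\alpha,C)$-fat for every $C\le1$.

For the first bound, compare the unit mass at $0$ with the law obtained by moving mass $\delta^\alpha\le1/2$ to a point at distance $\delta$. Both are $(\alpha,1)$-fat, and their hulls are at distance $\delta$. Lemma 5 bounds the divergence between the transcript laws by $cn\delta^{2\alpha}$. Le Cam's inequality with $\delta=c'n^{-1/2\alpha}$ gives the claim.

For the second bound, let $k=d-1\le2\alpha$, $\rho=k/(2\alpha+k)$ and $H=c_1r^3n$, where $c_1\ge1$ is a large constant. Put $\delta_j=H^{-\theta_j(k)}$ for $0\le j\le r$, and $\delta_{r+1}=0$. Then $\delta_0=1$, and for $1\le j\le r$,
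$$\delta_j/\delta_{j-1}=H^{-\rho^j/k},\qquad\delta_j^{2\alpha}(\delta_j/\delta_{j-1})^k=1/H.\tag{8}$$
We show that $\mathcal R_r\ge c\,\delta_r/r^2$. This suffices because $\theta_r(k)\le1$.

Let $\beta\le1/2$ be a small constant, fixed in Step 1. If $\delta_r/\delta_{r-1}>\beta$, then (8) gives $\delta_r\le H^{-1/2\alpha}/\beta$, and the first bound already proves the claim. Since the ratios in (8) increase with $j$, we may assume that $\delta_j\le\beta\delta_{j-1}$ for all $j$.

We construct the distributions in a ball of constant radius and rescale them at the end. Points are written $(w,y)\in\mathbb R^k\times\mathbb R$.

*Step 1: construction.* Let $R_j=1-j/(2r+2)$ for $0\le j\le r+1$. For $0\le j\le r$, choose a smooth $\chi_j:\mathbb R^k\to[0,1]$ that equals $1$ on $|w|\le R_{j+1}$, vanishes on $|w|\ge R_j$, and has first and second derivatives bounded by $cr^2$.

Draw independent random planes $A_0,\dots,A_r$, and put
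$$g_{-1}=0,\qquad g_j=g_{j-1}-\delta_j\chi_jA_j.$$
Level $j$ consists of $k+1$ layers on and just above the graph of $g_j$:
$$\nu_jf=\int_{|w|\le R_j}\sum_{i=0}^kf\big(w,\,g_j(w)+i\delta_{j+1}\big)\,dw.$$
For $j\ge1$, the height of layer $i$ is $g_{j-1}(w)+\delta_jy_{j,i}(w)$, where
$$y_{j,i}(w)=-\chi_j(w)A_j(w)+i\delta_{j+1}/\delta_j\in[-3,k].$$

We conceal level $j$ by removing from level $j-1$ a signed measure with the same vertical moments. Let $\mathcal L_0,\dots,\mathcal L_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$, and define
$$\mu_{j,w}=\sum_{i=0}^k\Big([y_{j,i}(w)]-\sum_{l=0}^k\mathcal L_l(y_{j,i}(w))\,[l]\Big).$$
This measure depends on the planes only through $A_j$. It has bounded total variation and annihilates polynomials of degree at most $k$.

Let $c_*$ be the constant for which $c_*\nu_0$ has mass $1/2$. Define
$$\Delta_jf=c_*\delta_j^\alpha\int_{|w|\le R_j}\int f\big(w,\,g_{j-1}(w)+\delta_jy\big)\,\mu_{j,w}(dy)\,dw.$$
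Then $\Delta_j$ has total mass zero. Moreover, $\Delta_j=c_*\delta_j^\alpha(\nu_j-\nu_j')$ with $|\nu_j'|\le\Lambda\nu_{j-1}$, for a constant $\Lambda$ depending only on $k$. Fix $\beta$ so that $\beta^\alpha\Lambda\le1/2$.

Let $\upsilon$ be uniform on the vertices of the box $[-1,1]^k\times[0,k]$, and set
$$P_0=\tfrac12\upsilon+c_*\nu_0,\qquad P_j=P_{j-1}+\Delta_j.$$
By the choice of $\beta$,
$$\tfrac12\upsilon+\tfrac12c_*\sum_{i\le j}\delta_i^\alpha\nu_i\ \le\ P_j\ \le\ \tfrac12\upsilon+\tfrac32c_*\sum_{i\le j}\delta_i^\alpha\nu_i.\tag{9}$$
So $P_j$ is a probability measure, and it depends only on $A_0,\dots,A_j$. The data are drawn from $P_r$.

Apart from the vertices of the box, the support of $P_r$ lies in $\{|w|\le1,\ g_r(w)\le y\le k\}$. It contains the graph of $g_r$ over $|w|\le1$, because $g_r(w)=g_j(w)$ for the largest $j\le r$ with $|w|\le R_j$.

*Step 2: fatness.* We claim that for every $u\in\mathbb S$ and $\delta\in(0,1]$, the cap of depth $cr^2\delta$ has $P_r$-mass at least $c'\delta^\alpha$. If a vertex of the box attains $m(u)$, every cap in this direction has mass at least $2^{-d-1}$, and the claim holds.

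Otherwise, $m(u)$ is strictly smaller than the minimum over the box. A minimizer $(w^*,y^*)$ in the support then has $y^*<0$. Comparing it with $(w^*,0)$ shows that $u_d>0$. Write $\langle u,(w,y)\rangle=u_d(y-\langle v,w\rangle)$. Then $y^*=g_r(w^*)$, and $w^*$ minimizes $g_r-\langle v,\cdot\rangle$ over $|w|\le1$. Since $g_r$ vanishes on $|w|=1$, the point $w^*$ is interior. Thus $\nabla g_r(w^*)=v$.

Let $j\le r$ be the largest index with both $|w^*|\le R_j$ and $\delta_j\ge\delta$. For each $i>j$, either $\chi_i$ vanishes near $w^*$ or $\delta_i<\delta$. Since the $\delta_i$ decrease geometrically, the value and the gradient of $g_j-g_r$ at $w^*$ have size at most $cr^2\delta$.

On the disc $|w|\le R_j$, the function $g_{j-1}$ is affine, so the Hessian of $g_j$ is bounded by $cr^2\delta_j$. Taylor's theorem gives
$$g_j(w)-\langle v,w\rangle\le g_r(w^*)-\langle v,w^*\rangle+cr^2\delta$$
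whenever $|w|\le R_j$ and $|w-w^*|\le\sqrt{\delta/\delta_j}$. Since $R_j\ge1/2$, these points $w$ have volume at least $c'(\delta/\delta_j)^{k/2}$. By (9), the lowest layer of level $j$ over them has mass at least
$$c'\delta_j^\alpha(\delta/\delta_j)^{k/2}\ge c'\delta^\alpha,$$
where we used $k\le2\alpha$. As $u_d\le1$, the claim follows.

The support has bounded diameter. So, for a large constant $c_2$, every cap of any depth $\delta>0$ has mass at least $\min\{1,(\delta/(c_2r^2))^\alpha\}$. After shrinking space by the factor $c_2r^2$, all the $P_j$ lie in $\mathbb B$ and $P_r$ is $(\alpha,1)$-fat. It remains to prove an error of order $\delta_r$ in the unshrunk coordinates.

*Step 3: each level is hidden by the preceding plane.* On $|w|\le R_j$ we have $\chi_{j-1}=1$. With $s=\delta_j/\delta_{j-1}$, it follows that
$$g_{j-1}(w)+\delta_jy=g_{j-2}(w)-\delta_{j-1}\big(A_{j-1}(w)-sy\big).$$
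Fix all planes except $A_{j-1}$, and fix $f$ with $|f|\le2\epsilon$. Apply Lemma 6 to the function $(w,y)\mapsto f(w,g_{j-2}(w)-\delta_{j-1}y)/(2\epsilon)$, taking $\mu_w=\mu_{j,w}$ for $|w|\le R_j$ and $\mu_w=0$ otherwise. By (8),
$$\mathbb E_{A_{j-1}}(\Delta_jf)^2\le c\,\epsilon^2\delta_j^{2\alpha}s^k=c\,\epsilon^2/H.\tag{10}$$

*Step 4: one level per round.* Let $\mathbb P$ be the joint law of the planes and the transcript. Define a second law $\mathbb P^*$ with the same planes and coins. Under $\mathbb P^*$, the messages of round $t$ are drawn from their conditional law, given the past, under $\Pi_{P_{t-1}}$. Thus the transcript through round $t$ is generated from $A_0,\dots,A_{t-1}$ only.

For i.i.d. data from any $P$, the factorization (3) shows that the messages of round $t$ are independent given the past. User $i$ sends $z$ with probability
$$\pi^P_{i,t}(z)=\pi^0_{i,t}(z)\,\frac{1+Pf^z_{i,t}}{1+Pf_{i,t-1}}.$$
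Here $\pi^0_{i,t}$ is the law of the message on input $0$, and $f^z_{i,t}$ is the function in (3) when the new message is $z$. The objects $\pi^0_{i,t}$, $f^z_{i,t}$ and $f_{i,t-1}$ depend only on the past and on $z$.

The numerator and denominator of the fraction lie in $[1/e,e]$. Put $\Delta=P_r-P_{t-1}=\sum_{j=t}^r\Delta_j$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\pi_{i,t}^{P_{t-1}}\,\big\|\,\pi_{i,t}^{P_r}\big)\le c\sum_z\pi^0_{i,t}(z)\Big((\Delta f^z_{i,t})^2+(\Delta f_{i,t-1})^2\Big).$$

Under $\mathbb P^*$, for every $j\ge t$, the plane $A_{j-1}$ is independent of the pair formed by the other planes and the transcript before round $t$. So (10) applies conditionally to each $\Delta_j$. By Cauchy–Schwarz, the right-hand side above has expectation at most $cr^2\epsilon^2/H$.

Summing over users and rounds, the chain rule gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le cr^3n/H=c/c_1.$$
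By Pinsker's inequality, we can choose $c_1$ so that $\mathbb P^*$ and $\mathbb P$ have total variation distance at most $0.2$.

*Step 5: the last level moves a minimum.* Let $\ell=-\sum_{j<r}\delta_jA_j$. This affine function is negative on $[-1,1]^k$. It satisfies $\ell\le g_{r-1}$ there, with equality at $w=0$. Writing $\eta_r=A_r(0)$, we obtain
$$-\delta_r(\eta_r+0.1)\le\min_{(w,y)\in\operatorname{supp}P_r}\big(y-\ell(w)\big)\le-\delta_r\eta_r.$$

The vector $(-\nabla\ell,1)$ has length at most $2$. Let $u$ be its normalization. If $|\tilde m(u)-m(u)|\le\delta_r/20$, then $\eta_r$ lies in an interval of length $0.3$ determined by the transcript and $A_0,\dots,A_{r-1}$. Under $\mathbb P^*$, the variable $\eta_r$ is uniform on $[1,2]$ and independent of these.

The event therefore has probability at most $0.3$ under $\mathbb P^*$, and at most $0.5$ under $\mathbb P$. Hence some choice of the planes gives $\mathrm{Err}\ge\delta_r/40$. After shrinking, $\mathcal R_r\ge\delta_r/(40c_2r^2)$. ∎

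**Proof of Corollary 3.** The upper bound is Corollary 2. With $\rho=(d-1)/(2\alpha+d-1)$, we have
$$n^{-\theta_r(d-1)}=n^{-1/2\alpha}\exp\Big(\frac{\rho^r\ln n}{2\alpha}\Big),\qquad\rho^{r^*}=\frac1{\ln n}.$$
For $r\ge r^*$, the exponential factor is bounded, so the first bound of Theorem 3 matches the upper bound. For $r<r^*$, we have $r^5=O((\ln\ln n)^5)$, so the second bound matches it. Finally, for $r\le(1-\eta)r^*$, the exponential factor is at least $\exp((\ln n)^\eta/2\alpha)$, which grows faster than every power of $\ln n$. ∎
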